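# A Substitution Proof of Tone's Characterization of Returns to Scale in DEA, in Corrected Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Tone (1995) stated that the returns to scale of a BCC-projection can be read off from those of the DMUs (Decision Making Units) in its reference set. We replace his supporting hyperplane argument by one substitution: a reference DMU is exchanged for a combination of DMUs that dominates it. This proves the increasing and decreasing clauses of his theorem when the inputs, or the outputs, are positive. For semipositive data, it proves them when all reference DMUs have the same type, and under a condition on the zero entries otherwise. The theorem as printed is false, so it cannot be proved in full. Its constant clause fails even for positive data, and its other two clauses can fail for mixed reference sets when the data contain zeros. We give counterexamples with four DMUs.

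**Keywords:** DEA, returns to scale, reference set, dominance

## 1 Introduction

There are two classical tests for increasing, constant and decreasing returns to scale (IRS, CRS and DRS) at an efficient activity. One, from Banker, Charnes and Cooper (1984), looks at the intercept of a supporting hyperplane. The other, from Banker (1984), looks at the sum of the intensities in the CCR model. Banker and Thrall (1992) extended both tests to multiple optimal solutions.

Working with the first test, Tone (1995, Theorem 4) asserted that, for semipositive data, the BCC-projection of an inefficient DMU has

- **(T1)** IRS, if its reference set consists of IRS DMUs, possibly together with CRS DMUs;
- **(T2)** CRS, if its reference set consists of CRS DMUs;
- **(T3)** DRS, if its reference set consists of DRS DMUs, possibly together with CRS DMUs.

The journal version is Tone (1996), and an erratum followed in Tone (2005). Krivonozhko, Førsund and Lychev (2012) later studied the question through the relative interior points of faces.

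We do not prove the statement at its printed strength, because it is false. Clause (T2) fails for positive data, and the mixed cases of (T1) and (T3) can fail when there are zeros. We have not seen the text of the erratum, and we claim no priority for these corrections. What we offer is a simpler proof of (T1) and (T3) under a condition that always holds for positive data and for unmixed reference sets.

The idea is as follows. An IRS DMU is outperformed by a combination of DMUs whose intensities sum to less than one. Put that combination in its place in the projection. The result outperforms the projection, and its intensities again sum to less than one. Substitution of this kind is the familiar way to see that reference DMUs are efficient. We add only the observation that it also carries their scale type to the projection.

Sections 2 and 3 give the definitions and prove the preliminary facts, using no outside result except the duality theorem of linear programming. Section 4 contains the main proof and Section 5 the counterexamples. Section 6 treats outputs, and Section 7 compares the argument with earlier ones.

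## 2 The CCR and BCC Models

Let $X=(x_j)\in R^{m\times n}$ and $Y=(y_j)\in R^{s\times n}$ hold the inputs and outputs of $n$ DMUs. Each $x_j$ and $y_j$ is *semipositive*, that is, nonnegative and nonzero. We write $e$ for a row vector of ones.

We call a vector $\mu\ge0$ in $R^n$ a *plan*, and $e\mu$ its *size*. By an *activity* we mean a pair $(x,y)=(X\lambda,Y\lambda)$ with $\lambda$ a plan of size 1. Every DMU is an activity.

### 2.1 The CCR Model

The CCR program (Charnes, Cooper and Rhodes, 1978) for an activity $(x,y)$ is

$$\min\ \theta\quad\text{subject to}\quad X\mu\le\theta x,\quad Y\mu\ge y,\quad \mu\ge0. \tag{1}$$

In a second phase, $\theta$ is fixed at its minimum and the total slack $e(\theta x-X\mu)+e(Y\mu-y)$ is maximized.

**Definition 1 (Dominance)** A plan $\mu$ *dominates* $(x,y)$ if $X\mu\le x$, $Y\mu\ge y$ and $(X\mu,Y\mu)\ne(x,y)$. It dominates *radially* if, moreover, $X\mu\le\theta x$ for some $\theta<1$.

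An activity is *CCR-efficient* if the two phases give $\theta=1$ and zero slack. Equivalently, no plan dominates it.

### 2.2 The BCC Model

The BCC program is (1) with the additional constraint $e\mu=1$, solved in the same two phases. Thus an activity is *BCC-efficient* if no plan of size 1 dominates it.

Let $\lambda$ be a second-phase optimal plan for a BCC-inefficient $DMU_o$. The *reference set* and the *BCC-projection* are

$$E_o=\{j\mid\lambda_j>0\},\qquad (x_e,y_e)=(X\lambda,Y\lambda). \tag{2}$$

The projection is BCC-efficient, since a plan of size 1 dominating it would be feasible in the second phase and have more total slack than $\lambda$.

**Lemma 1** *The plans that dominate a BCC-efficient activity all have size less than 1, or all have size greater than 1.*

*Proof.* These plans form a convex set, and none of them has size 1. □

## 3 Returns to Scale of BCC-Efficient Activities

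We classify activities by the Banker–Thrall criterion, exactly as in Tone (1995, Theorem 2). At a BCC-efficient $(x,y)$, the optimal solutions of the dual BCC program are the triples $(v,u,u_0)$ with

$$v\ge0,\quad u\ge0,\quad vx=1,\quad uy-u_0=1,\quad uY-vX\le u_0e. \tag{3}$$

Such triples exist by duality.

**Definition 2 (Returns to Scale)** The activity has IRS if $\sup u_0<0$ over (3), DRS if $\inf u_0>0$, and CRS otherwise.

The following form of the intensity-sum test is known; see Zarepisheh, Soleimani-damaneh and Pourkarimi (2006), and also Seiford and Zhu (1999). It concerns a single activity and says nothing about reference sets. We include a proof for completeness.

**Theorem 1** *A BCC-efficient activity has IRS (respectively, DRS) if and only if it is radially dominated by a plan of size less than 1 (respectively, greater than 1).*

*Proof.* Suppose that $\mu$ dominates radially, with factor $\theta<1$. Every solution of (3) satisfies $u_0\,e\mu\ge uY\mu-vX\mu\ge 1+u_0-\theta$, that is,

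$$u_0(e\mu-1)\ge1-\theta>0.$$

This gives IRS if $e\mu<1$ and DRS if $e\mu>1$, and it excludes $e\mu=1$.

If no plan dominates radially, then (1) has value 1. An optimal solution $(v,u)$ of its dual then satisfies (3) with $u_0=0$, which gives CRS. □

## 4 Characterization of Returns to Scale

Let $N$ be a nonempty subset of $E_o$, and for each $j\in N$ let $\mu^j$ be a plan dominating $DMU_j$. Substitute these plans for the corresponding DMUs in $\lambda$. With $\delta_j$ the $j$th unit vector, the new plan is

$$\nu=\sum_{j\notin N}\lambda_j\delta_j+\sum_{j\in N}\lambda_j\mu^j .$$

By linearity,

$$\begin{pmatrix}x_e-X\nu\\ Y\nu-y_e\\ e\nu-1\end{pmatrix}
=\sum_{j\in N}\lambda_j\begin{pmatrix}x_j-X\mu^j\\ Y\mu^j-y_j\\ e\mu^j-1\end{pmatrix}. \tag{4}$$

The first two rows show that **$\nu$ dominates the projection**. Both theorems of this section are read off from (4). The first is Tone's Lemma 4 together with his Theorem 3, for all semipositive data.

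**Theorem 2** *The members of $E_o$ are BCC-efficient, and IRS and DRS do not both occur among them.*

*Proof.* Let $\mu^j$ dominate $DMU_j$, where $j\in E_o$, and take $N=\{j\}$. By (4), $e\mu^j-1$ has the sign of $e\nu-1$. By Lemma 1, applied to the projection, this sign is nonzero and is the same for all choices of $j$ and $\mu^j$. The former fact gives BCC-efficiency. The latter, with Theorem 1, gives the second assertion. □

Hence $E_o$ falls into one of Tone's five categories: (i) IRS only, (ii) IRS and CRS, (iii) CRS only, (iv) CRS and DRS, (v) DRS only.

**Theorem 3 (Characterization of Returns to Scale)** *Let $N$ be the set of members of $E_o$ that do not have CRS. Suppose that*

> **(C)** *every input that is positive in $x_e$ is positive for at least one member of $N$.*

*Then $(x_e,y_e)$ has IRS in categories (i) and (ii), and DRS in categories (iv) and (v).*

*Proof.* For each $j\in N$, let $\mu^j$ be a radially dominating plan given by Theorem 1. By (C) and the first row of (4), $X\nu$ is strictly below $x_e$ in every positive coordinate of $x_e$. So $\nu$ dominates the projection radially. By the last row, $e\nu<1$ if the members of $N$ have IRS, and $e\nu>1$ if they have DRS. Apply Theorem 1. □

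**Corollary 1** *Clauses (T1) and (T3) hold in categories (i) and (v) for all semipositive data. They hold in categories (ii) and (iv) if some member of $N$ has $x_j>0$. In particular, they hold in full if $X>0$.*

*Proof.* In (i) and (v) we have $N=E_o$, so (C) follows from (2). A member of $N$ with $x_j>0$ also gives (C). □

**Remark 1** If $N$ is nonempty but (C) fails, the plan $\nu$ still dominates the projection, and its size is still on the stated side of 1. The projection is therefore CCR-inefficient and, by Lemma 1 and Theorem 1, never has the type opposite to that of $N$. So the only exceptions to (T1) and (T3) are projections with CCR value 1 and nonzero CCR slack.

**Remark 2** Clause (T2) is true when $m=s=1$. By Theorem 1, CRS then means $y/x=\max_j y_j/x_j$, and convex combinations preserve this equality. For any $m$ and $s$, Corollary 1 gives the converse of (T2) when $X>0$.

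## 5 Two Numerical Examples

### 5.1 Clause (T2) Fails for Positive Data

Consider the DMUs A, B and O of Table 1, together with at most one of C and C′.

**Table 1: A Reference Set in Category (iii)**

| DMU | Input 1 | Input 2 | Output |
|---|---|---|---|
| A | 1 | 5 | 2 |
| B | 5 | 1 | 2 |
| O | 4 | 4 | 2 |
| C | 4 | 4 | 4 |
| C′ | 1 | 1 | 1 |

For every DMU the output is at most twice Input 1, with equality only for A. A plan that yields output at least 2 from at most one unit of Input 1 must therefore be A itself. So no plan dominates A, and A has CRS. By symmetry, B has CRS.

Now solve the BCC program for O. If C′ is present, the output constraint and $e\lambda=1$ force its intensity to be zero. In every case, adding the two input constraints gives

$$8\theta\ge6(\lambda_A+\lambda_B)+8(1-\lambda_A-\lambda_B)\ge6 .$$

At $\theta=3/4$ we need $\lambda_A+\lambda_B=1$, and the input constraints then hold exactly when $\lambda_A=\lambda_B=1/2$. Thus the reference set is $\{A,B\}$ and the projection is $M=(3,3;2)$.

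- If C is present, intensity $1/2$ on C yields $(2,2;2)$. By Theorem 1, $M$ has **IRS**.
- If C′ is present, intensity 2 on C′ yields $(2,2;2)$, and $M$ has **DRS**.
- If neither is present, the total input of every plan is at least three times its output. Equality holds at $M$, so no plan dominates $M$, and it has **CRS**.

Hence no rule based only on the types of the reference DMUs can decide category (iii). The example also refutes Theorem 1 of Tone (1995), which says that combinations of CCR-efficient DMUs are CCR-efficient and on which his proof of (T2) rests.

### 5.2 Condition (C) Cannot Be Dropped

In Table 2, let $c=6$ or $c=1$.

**Table 2: A Mixed Reference Set with Zeros**

| DMU | Input 1 | Input 2 | Output 1 | Output 2 |
|---|---|---|---|---|
| A | 2 | 0 | 2 | 0 |
| B | 0 | 4 | 0 | 2 |
| C | 0 | $c$ | 0 | $c$ |
| O | 2 | 4 | 1 | 1 |

In the BCC program for O, Input 1 and Output 1 give

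$$2\theta\ge2\lambda_A+2\lambda_O\ge2\lambda_A+\lambda_O\ge1 .$$

At $\theta=1/2$ we need $\lambda_O=0$ and $\lambda_A=\lambda_B+\lambda_C=1/2$. The other two constraints become $(c-4)\lambda_C\le0$ and $(c-2)\lambda_C\ge0$. For either value of $c$, they hold exactly when $\lambda_C=0$. Thus the reference set is $\{A,B\}$ and the projection is $M=(1,2;1,1)$.

No plan dominates A, because every other DMU uses Input 2. So A has CRS. DMU B is BCC-efficient by Theorem 2, and it is radially dominated by intensity $2/c$ on C. So B has IRS when $c=6$ and DRS when $c=1$.

However, no plan yields more of Output 1 than it uses of Input 1. Hence $M$ is not radially dominated, and it has **CRS** in both cases. This contradicts (T1) and (T3) as printed. By Remark 1, $M$ is also CCR-inefficient, so the identification of CRS with CCR-efficiency in Tone's Corollary 1 fails at $M$.

## 6 The Output Oriented Case

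Section 4 uses no property of $\lambda$ except that $(X\lambda,Y\lambda)$ is a BCC-efficient activity. The output oriented projection, with slacks maximized in a second phase, has this property for the reason given after (2). Theorems 2 and 3 therefore apply to it unchanged.

In either orientation, (C) may be replaced by

> **(C′)** *every output that is positive in $y_e$ is positive for at least one member of $N$.*

To see this, let $\theta_j\in(0,1)$ be a radial factor of $\mu^j$, and substitute the plans $\mu^j/\theta_j$ instead. Each uses at most $x_j$ and yields at least $y_j/\theta_j$. By (4) and (C′), the resulting plan $\nu'$ satisfies $X\nu'\le x_e$ and $Y\nu'\ge\tau y_e$ for some $\tau>1$. So $\nu'/\tau$ dominates the projection radially. By Lemma 1, its size lies on the same side of 1 as $e\nu$, and Theorem 1 applies. In particular, (T1) and (T3) hold in full if $Y>0$.

## 7 Comparisons with Other Arguments

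### 7.1 Tone (1995)

Tone's proof, the only earlier one we have examined, has the following steps:

1. It quotes, without proof, the efficiency of the projection and of the reference DMUs.
2. It obtains strictly positive multipliers at the projection from strong complementary slackness.
3. It shows that their hyperplane passes through every reference DMU.
4. It rescales the multipliers by $1/(vx_j)$ at each reference DMU and compares intercepts.
5. It applies steps 3 and 4 again, now to all optimal multipliers at the projection.

In our proof, identity (4) yields the efficiency of the reference DMUs, the incompatibility of IRS and DRS, and the characterization. Complementary slackness is not invoked in any form, and no multipliers are carried from one point to another. Duality serves only to translate Definition 2 into the classical intensity-sum test. A reader who starts from that test needs no duality at all.

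Two further things come out of the substitution. It builds an explicit plan $\nu$ that certifies the type of the projection. It also shows where positivity matters, which the hyperplane argument leaves hidden. For positive inputs Tone's rescaling is always possible, and step 2 can be omitted. With zeros, step 5 can fail: in Section 5.2 the solution $v=u=(1,0)$, $u_0=0$ is optimal at $M$, but $vx_B=0$.

### 7.2 Krivonozhko, Førsund and Lychev (2012)

These authors showed that all relative interior points of a face have the same returns to scale. Mehdiloozad and Sahoo (2015) combined this with the intensity-sum test to classify inefficient DMUs.

Substitution also gives the version of this fact for reference sets. Let two projections have plans $\lambda$ and $\lambda'$ with the same support, and let $\mu$ radially dominate the first. For small $\varepsilon>0$, the vector $\lambda'+\varepsilon(\mu-\lambda)$ is a plan of size $1+\varepsilon(e\mu-1)$. It radially dominates the second projection, because $X\lambda$ and $X\lambda'$ have the same positive coordinates. By Theorem 1 and symmetry, the two projections have the same type. So every case left open by Theorem 3 is settled by solving (1) once for each distinct reference set.

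## 8 Conclusion

One linear identity proves the IRS and DRS clauses of Tone's characterization under condition (C) or (C′). This covers all data with positive inputs or positive outputs, and all unmixed reference sets for semipositive data. Mixed reference sets with zeros require some such condition, and the CRS clause is false in general. The reference set always determines the returns to scale of the projection, but the types of its members need not.

## References

[1] Banker, R.D., 1984, "Estimating Most Productive Scale Size Using Data Envelopment Analysis," *European Journal of Operational Research,* 17, 35-44.

[2] Banker, R.D., A. Charnes and W.W. Cooper, 1984, "Some Models for Estimating Technical and Scale Inefficiencies in Data Envelopment Analysis," *Management Science,* 30, 1078-1092.

[3] Banker, R.D. and R.M. Thrall, 1992, "Estimation of Returns to Scale Using Data Envelopment Analysis," *European Journal of Operational Research,* 62, 74-84.

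[4] Charnes, A., W.W. Cooper and E. Rhodes, 1978, "Measuring the Efficiency of Decision Making Units," *European Journal of Operational Research,* 2, 429-444.

[5] Krivonozhko, V.E., F.R. Førsund and A.V. Lychev, 2012, "Returns-to-Scale Properties in DEA Models: The Fundamental Role of Interior Points," *Journal of Productivity Analysis,* 38, 121-130.

[6] Mehdiloozad, M. and B.K. Sahoo, 2015, "Measurement of Returns to Scale in DEA Using the CCR Model," arXiv:1508.01736.

[7] Seiford, L.M. and J. Zhu, 1999, "An Investigation of Returns to Scale in Data Envelopment Analysis," *Omega,* 27, 1-11.

[8] Tone, K., 1995, "A Simple Characterization of Returns to Scale in DEA," Research Report 95-B-1, Institute for Policy Science, Saitama University.

[9] Tone, K., 1996, "A Simple Characterization of Returns to Scale in DEA," *Journal of the Operations Research Society of Japan,* 39, 604-613.

[10] Tone, K., 2005, "Errata: A Simple Characterization of Returns to Scale in DEA," *Journal of the Operations Research Society of Japan,* 48, 172.

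[11] Zarepisheh, M., M. Soleimani-damaneh and L. Pourkarimi, 2006, "Determination of Returns to Scale by CCR Formulation without Chasing Down Alternative Optimal Solutions," *Applied Mathematics Letters,* 19, 964-967.
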